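# A SHORT PROOF OF AN INEQUALITY FOR SELECTING NONPARAMETRIC DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Keywords: Density estimation, minimum distance estimate, data splitting, shatter coefficient.

ABSTRACT. Devroye, Lugosi and Udina bounded the $L_1$ error of a density estimate selected from an additive family by about three times the best error in the family, plus a combinatorial term. We give a short, self-contained proof. The comparison of two sample sizes, which is the longest step of their argument, is reduced to one identity for conditional means. The combinatorial term is obtained directly in expectation, without a tail inequality. Both terms of the bound improve. In particular, the relative cost of setting aside $m$ of the $n$ observations drops from order $\sqrt{m/n}$ to order $m/n$.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with a common unknown density $f$ on $\mathbb R^d$, and let $f_{n,\theta}$, $\theta\in\Theta$, be a family of density estimates, such as kernel estimates indexed by their bandwidths. Building on Yatracos (1985) and Devroye and Lugosi (1996, 1997), Devroye, Lugosi and Udina (2000) compute the estimates from $n-m$ observations and use the other $m$ to select a parameter $\theta_n$. Their main theorem says that for regular additive estimates, all $m\le n/2$ and all $f$,

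$$
\mathbf E\int|f_{n-m,\theta_n}-f|\le 3\left(1+\frac{2m}{n-m}+8\sqrt{\frac mn}\right)\inf_{\theta\in\Theta}\mathbf E\int|f_{n,\theta}-f|+\sqrt{\frac{8\log(4e^8s(\mathcal A_\Theta,m^2))}{m}}. \tag{1}
$$

The definitions are recalled in the next section.

Their proof has three steps. The first is a short deterministic argument that goes back to Yatracos, and we keep it (Lemma 3). We replace the other two.

The second step compares the errors at sample sizes $n-m$ and $n$. It separates out the random part of the error, cuts the sample into blocks, and applies a Khintchine-type lower bound from Devroye and Györfi (1985). It also uses the conditional form of Jensen's inequality. We show that this last tool suffices by itself, provided it is applied to the whole error, bias included (Lemma 1). We have not seen this lemma in the literature. Montgomery-Smith (1993) compares the tails of i.i.d. sums of different lengths, but with constants that do not tend to one.

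The third step integrates a tail inequality of Devroye (1982), whose proof uses symmetrization and an exponential bound for sampling without replacement. We instead bound one expectation in two ways (Lemma 2). The ingredients of that lemma are known. The use of $m^2$ points is Devroye's idea. Giving each observation its own row of auxiliary points, and removing these by convexity, is due to Catoni (2004). The formulation with random indices is that of Steinke and Zakynthinou (2020) for rows of length two, and of Haghifam et al. (2020) for longer rows.

The simplest earlier treatment known to us is in Devroye and Lugosi (2001, chapters 3 and 10). It retains the second step above and uses ordinary symmetrization for the third. The resulting additive term, $8\sqrt{\log(2s(\mathcal A_\Theta,m))/m}$, does not yield (1) in general: it is too large whenever $s(\mathcal A_\Theta,m)=s(\mathcal A_\Theta,m^2)\ge2$. The proof below gives (1) in full and relies on none of the results just cited.

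## 2. The selected estimate.

The family is *additive* if

$$
f_{k,\theta}(x)=\frac1k\sum_{i=1}^kK_\theta(x,X_i),
$$

where each $K_\theta$ is real-valued and measurable, and $\int K_\theta(x,y)\,dx=1$ for every $y$. Negative values are allowed. The family is *regular* if $K_\theta(x,X_1)$ has a finite mean for all $x$ and $\theta$. We will not need regularity.

Fix $1\le m<n$, and write $\mu_m$ for the empirical measure of $X_{n-m+1},\dots,X_n$. The *Yatracos class* is

$$
\mathcal A_\Theta=\big\{\{x:f_{n-m,\theta}(x)\ge f_{n-m,\theta'}(x)\}:\theta,\theta'\in\Theta\big\}.
$$

For a finite signed measure $\nu$, put $\|\nu\|=\sup_{A\in\mathcal A_\Theta}|\nu(A)|$, and identify an integrable function $u$ with the measure $A\mapsto\int_Au$. The selected parameter $\theta_n$ minimizes $\|f_{n-m,\theta}-\mu_m\|$ over $\Theta$. As in the original paper, we take it that the minimum is attained, and that the selected estimate and the suprema that occur are measurable.

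The *shatter coefficient* $s(\mathcal A,\ell)$ of a class $\mathcal A$ is the largest number of distinct sets $A\cap\{y_1,\dots,y_\ell\}$, $A\in\mathcal A$, over all choices of $y_1,\dots,y_\ell\in\mathbb R^d$ (Vapnik and Chervonenkis, 1971).

THEOREM 1. *For every additive family, every density $f$, and all $1\le m<n$,*

$$
\mathbf E\int|f_{n-m,\theta_n}-f|\le 3\left(1+\frac{2m}{n-m}\right)\inf_{\theta\in\Theta}\mathbf E\int|f_{n,\theta}-f|+\mathbf E\sqrt{\frac{8\log(2e^4s(\mathcal A_\Theta,m^2))}{m}}.
$$

The class $\mathcal A_\Theta$ depends on $X_1,\dots,X_{n-m}$. Thus the last term of (1) must be read either in expectation or with a bound on the shatter coefficient that holds for all samples. Theorem 1 implies (1) under both readings, since the term $8\sqrt{m/n}$ is gone and $4e^8$ has become $2e^4$.

For $m=n/2$, the factor in front of the infimum is $9$ rather than $9+24/\sqrt2\approx26$. For $m\sim n/\log n$, it is $3+O(1/\log n)$ rather than $3+O(1/\sqrt{\log n})$.

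## 3. Data splitting: a linear bound.

LEMMA 1. *For an additive estimate and $1\le m<n$,*

$$
\mathbf E\int|f_{n-m,\theta}-f|\le\frac{n+m}{n-m}\,\mathbf E\int|f_{n,\theta}-f|.
$$

PROOF. Fix $x$, and let $S_k=k(f_{k,\theta}(x)-f(x))$. These are the partial sums of the i.i.d. variables $K_\theta(x,X_i)-f(x)$. Suppose that $\mathbf E|S_n|<\infty$. By Fubini's theorem $\mathbf E|S_1+c|<\infty$ for some constant $c$, so the summands are integrable. The last $m$ of them have total mean $(m/n)\mathbf ES_n$, and therefore

$$
S_{n-m}=\mathbf E\{S_n\mid X_1,\dots,X_{n-m}\}-\frac mn\,\mathbf ES_n.
$$

Taking absolute values and expectations gives

$$
\mathbf E|S_{n-m}|\le\frac{n+m}{n}\,\mathbf E|S_n|.
$$

This also holds, trivially, if $\mathbf E|S_n|=\infty$. Divide by $n-m$ and integrate over $x$. $\square$

The order $m/n$ of the loss in Lemma 1 cannot be reduced. Indeed, let $f$ be the standard normal density and $K_\theta(x,y)=(1+xy)f(x)$. Then $f_{k,\theta}(x)-f(x)$ is $xf(x)$ times the sample mean, so the expected $L_1$ error is $2/(\pi\sqrt k)$. The ratio of the two errors is $\sqrt{n/(n-m)}\ge1+m/(2n)$.

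## 4. Uniform deviations: a square array.

LEMMA 2. *Let $\mathcal A$ be a fixed class of Borel sets, and let $\mu_m$ be the empirical measure of $m$ independent points with law $\mu$. Then*

$$
D\stackrel{\rm def}{=}\mathbf E\sup_{A\in\mathcal A}|\mu_m(A)-\mu(A)|\le\sqrt{\frac{\log(2e^4s(\mathcal A,m^2))}{2m}}.
$$

PROOF. Take an $m\times m$ array of independent points $Y_{ij}$ with law $\mu$. In row $i$, mark the entry $Y_{iU_i}$, where $U_1,\dots,U_m$ are uniform on $\{1,\dots,m\}$, independent of each other and of the array. The marked entries form an i.i.d. sample from $\mu$, so we may take $\mu_m$ to be their empirical measure. With $I_A$ denoting the indicator of $A$, set

$$
T_A=\sum_{i=1}^m\Big(I_A(Y_{iU_i})-\frac1m\sum_{j=1}^mI_A(Y_{ij})\Big),\qquad W=\sup_{A\in\mathcal A}|T_A|.
$$

First fix the positions and values of the marked entries. The other $m(m-1)$ entries are still independent with law $\mu$, so the mean of $T_A$ over them is

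$$
m\mu_m(A)-\mu_m(A)-(m-1)\mu(A)=(m-1)(\mu_m(A)-\mu(A)).
$$

The mean of $W$ over these entries is at least the absolute value of this quantity, for every $A$. Hence

$$
\mathbf EW\ge(m-1)D. \tag{2}
$$

Next fix the array instead. Now $T_A$ is a sum of $m$ independent centered Bernoulli variables. The logarithmic moment generating function of such a variable is $\psi(t)=\log(1-p+pe^t)-pt$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(t)=q(1-q)\le1/4$, where $q=pe^t/(1-p+pe^t)$. This gives Hoeffding's (1963) bound $\psi(t)\le t^2/8$, so $e^{tT_A}$ and $e^{-tT_A}$ have conditional means at most $e^{mt^2/8}$.

Moreover, $T_A$ depends on $A$ only through the points of the array that $A$ contains. Thus there are at most $s=s(\mathcal A,m^2)$ different variables $T_A$. Bound $e^{tW}$ by the sum of $e^{tT_A}+e^{-tT_A}$ over these. By Jensen's inequality, for $t\ge0$,

$$
e^{t\mathbf EW}\le\mathbf Ee^{tW}\le2s\,e^{mt^2/8}.
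$$

Choose $t=4\mathbf EW/m$ and take logarithms. By (2) and $D\le1$,

$$
\log(2s)\ge\frac{2(\mathbf EW)^2}{m}\ge\frac{2(m-1)^2}{m}D^2\ge(2m-4)D^2\ge2mD^2-4.\quad\square
$$

## 5. Proof of Theorem 1.

The remaining ingredient is Yatracos' argument, in the form used by Devroye, Lugosi and Udina.

LEMMA 3. *For every $\theta\in\Theta$,*

$$
\int|f_{n-m,\theta_n}-f|\le3\int|f_{n-m,\theta}-f|+4\|\mu_m-f\|.
$$

PROOF. If $\int u=0$, the positive and negative parts of $u$ each have integral $\frac12\int|u|$. Thus $2\|u\|\le\int|u|$, with equality if $\{u\ge0\}\in\mathcal A_\Theta$ (Scheffé's identity). Put $g=f_{n-m,\theta_n}$ and $h=f_{n-m,\theta}$. The functions $f,g,h$ integrate to one, $\{g\ge h\}\in\mathcal A_\Theta$, and $\|g-\mu_m\|\le\|h-\mu_m\|$. Two uses of the triangle inequality give

$$
\int|g-h|=2\|g-h\|\le4\|h-\mu_m\|\le2\int|h-f|+4\|\mu_m-f\|.
$$

Finally, $\int|g-f|\le\int|g-h|+\int|h-f|$. $\square$

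Given $X_1,\dots,X_{n-m}$, the class $\mathcal A_\Theta$ is fixed and the last $m$ observations are i.i.d. with density $f$. Lemma 2 therefore applies conditionally, and yields

$$
4\,\mathbf E\|\mu_m-f\|\le\mathbf E\sqrt{\frac{8\log(2e^4s(\mathcal A_\Theta,m^2))}{m}}.
$$

Fix $\theta$ and take expectations in Lemma 3. Bound the first term on the right by Lemma 1, and the second by the last display. Since $(n+m)/(n-m)=1+2m/(n-m)$, taking the infimum over $\theta$ proves Theorem 1, and with it (1). $\square$
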